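# Depth of Decision Trees Derived from Complete Decision Rule Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision rule system is complete if some rule applies to every input, where each attribute ranges over the values that occur for it in the system. We ask whether completeness lets a decision tree find an applicable rule without querying all attributes. Suppose that there are $n$ attributes, each with at most $k\ge2$ values, and that the rules have length at most $d\ge2$. Without completeness, depth $n$ may be necessary for every $n$. We prove that, for a complete system with $n\ge M=(dk)^{16dk}$, depth $(1-1/M)n$ suffices, however many rules there are. In particular, for fixed $d$, every unsatisfiable $d$-CNF formula has a resolution refutation of depth at most $n-\Omega(n)$. In the other direction, complete systems that need depth $n$ exist for all $n\le d^k$. For $d=2$, this threshold is exact, and the possible numbers of attribute values are described by the Kraft inequality. For fixed $d\ge4$ and large $n$, the fraction of attributes that can be skipped may be exponentially small in $k$.

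## 1 Introduction

A system of decision rules says which conclusions follow from which attribute values. A decision tree also prescribes an order in which to obtain these values. When a system is converted into a tree, the depth of the tree measures how many attributes must be read in the worst case.

Durdymyradov and Moshkov [5] found the largest possible value of the minimum depth, for six problems, in terms of three parameters: the number $n$ of attributes, the maximum length $d$ of a rule, and the maximum number $k$ of values of an attribute. One of the problems, Some Rules, asks for a rule that applies to the input or for a proof that there is none. If $2\le d\le n$ and $k\ge2$, its worst-case depth is $n$ [5, Theorem 1]. The proof uses an input to which no rule applies.

A system that serves as a classifier is usually meant to have no such inputs. Systems with this property are called *complete* in [5], where completeness appears as an obstacle to a lower bound on depth. We ask what completeness guarantees: **can a large complete system with short rules still force a decision tree to read all, or almost all, of its attributes?**

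Three directions of research are close to this question.

- The depth of a decision tree for a Boolean function is at most the square of its certificate complexity; see [3]. The proof uses the fact that rules with different decisions contradict each other. We make no such assumption, and the depth can be linear in $n$ for fixed $d$ and $k$.

- For Boolean attributes, a complete system is the negation of an unsatisfiable CNF formula. Finding an applicable rule amounts to finding a falsified clause, and the depth of this problem is the resolution depth of the formula [9, 13]. Lower bounds of the form $(1-\varepsilon_d)n$, with $\varepsilon_d\to0$, follow from [1, 2, 11]. Every unsatisfiable $d$-CNF formula has a decision tree of *size* $2^{(1-\Omega(1/d))n}$ [2], but a tree of this size may contain a path of length $n$.

- The closest upper bound on *depth* that we know is due to Koucký, Rödl and Talebanfard [8, proof of Theorem 5.2]. They consider unsatisfiable systems of Boolean constraints of arity $o(\sqrt n)$ in which each variable occurs in at most $r$ constraints. For fixed $r$, they obtain depth $(1-\varepsilon_r)n+o(n)$, where $\varepsilon_r=(1-2^{-1/r})^r$. Their saving does not depend on the arity, but it vanishes as the number of occurrences grows.

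In this paper, we show that the answer to the question is negative, with no restriction on the number of rules or of occurrences. Let $d,k\ge2$ and $M=(dk)^{16dk}$. Every complete system with $n\ge M$ attributes, rules of length at most $d$, and at most $k$ values per attribute has a decision tree for Some Rules of depth at most $(1-1/M)n$. To our knowledge, a linear saving in depth was not previously known even for all unsatisfiable 3-CNF formulas.

We also study how large a complete system can be if all its attributes must be read in the worst case. The largest number of attributes lies between $d^k$ and $M$, and it equals $2^k$ when $d=2$. The exponential dependence on $k$ is not confined to small systems: for fixed $d\ge4$ and all sufficiently large $n$, some complete systems allow only a $2^{-\Omega(k)}$ fraction of the attributes to be skipped. For $d\ge3$, our upper and lower bounds do not coincide.

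The paper has six sections. Section 2 fixes the notation, and Section 3 contains auxiliary statements. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 concludes.

## 2 Main Definitions and Notation

We use the model of [5] and recall the part of it that we need.

### 2.1 Decision Rule Systems

**Definition 1.** A *decision rule* $r$ has the form
$$(a_{i_1}=\delta_1)\wedge\cdots\wedge(a_{i_m}=\delta_m)\to\sigma,$$
where $a_{i_1},\dots,a_{i_m}$ are distinct attributes and $\delta_1,\dots,\delta_m,\sigma$ are nonnegative integers. Its *length* is $m$. We write $A(r)$ for its set of attributes and $K(r)$ for the set of equations on its left-hand side. A *decision rule system* $S$ is a finite nonempty set of rules.

Let $A(S)$ be the set of attributes occurring in $S$, and let $n(S)=|A(S)|$. We assume throughout that $n(S)\ge1$. For $a\in A(S)$, let $V_S(a)$ be the set of values $\delta$ such that the equation $a=\delta$ occurs in $S$. Let $d(S)$ be the maximum length of a rule, and let $k(S)=\max_a|V_S(a)|$.

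A *position* is a set $\alpha$ of equations $a=\delta$, with $a\in A(S)$ and $\delta\in V_S(a)$, that has at most one equation for each attribute. Its set of attributes is denoted by $A(\alpha)$. An *input* is a position with $A(\alpha)=A(S)$. A rule $r$ is *realizable* for an input $\alpha$ if $K(r)\subseteq\alpha$.

**Definition 2.** A position is *safe* if it contains $K(r)$ for no $r\in S$, and *unsafe* otherwise. The system $S$ is *complete* if every input is unsafe.

Every subset of a safe position is safe.

### 2.2 Decision Trees

A *decision tree over $S$* is a finite rooted tree. Each nonterminal node is labeled with an attribute $a\in A(S)$ and has one outgoing edge for each value in $V_S(a)$. Each terminal node is labeled with a subset of $S$. A path $\xi$ from the root to a terminal node determines a set of equations $K(\xi)$ and a set of rules $\tau(\xi)$. The *depth* of the tree is the largest number of nonterminal nodes on such a path.

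**Definition 3.** The tree *solves the problem Some Rules* if every such path with consistent $K(\xi)$ satisfies two conditions:

- $K(r)\subseteq K(\xi)$ for all $r\in\tau(\xi)$.
- If $\tau(\xi)=\emptyset$, then $K(r)\cup K(\xi)$ is inconsistent for all $r\in S$.

The minimum depth of such a tree is denoted by $h_{SR}(S)$.

Clearly, $h_{SR}(S)\le n(S)$. We call $S$ *evasive* if $h_{SR}(S)=n(S)$. The right-hand sides of rules play no role in this problem. In our constructions they are all equal to $0$, and we specify only the left-hand sides.

### 2.3 Functions Characterizing Depth for Complete Systems

**Definition 4.** For positive integers $n,d,k$, put
$$H^c(n,d,k)=\max\{h_{SR}(S): S\text{ is complete},\ n(S)=n,\ d(S)\le d,\ k(S)\le k\},$$
$$E(d,k)=\sup\{n: H^c(n,d,k)=n\}.$$

If $d(S)=1$ or $k(S)=1$, then $h_{SR}(S)\le d(S)$ by [5, Theorem 1]. We therefore consider $d,k\ge2$.

**Remark 1.** Completeness gives no such saving for the other five problems of [5], which ask for all rules or all decisions, or allow attribute values outside $V_S(a)$. The complete system $\{(a_i=0)\to i: 1\le i\le n\}$ requires depth $n$ for each of them.

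## 3 Auxiliary Statements

We first describe the depth by a game. For a complete system $S$, put $g(\alpha)=0$ if the position $\alpha$ is unsafe. Otherwise, put
$$g(\alpha)=1+\min_{a\notin A(\alpha)}\ \max_{\delta\in V_S(a)}g(\alpha\cup\{a=\delta\}).$$

A *play* is a sequence of queries to distinct attributes, together with the answers. A *strategy* specifies the answer to each query as a function of the sequence of queries made so far. A play is *safe* if the position it produces is safe.

**Lemma 1.** *Let $S$ be complete. Then $h_{SR}(S)=g(\emptyset)$. For an integer $p\ge0$, we have $h_{SR}(S)>p$ if and only if there is a strategy under which all plays with at most $p$ queries are safe.*

*Proof.* By completeness, every position is consistent with some rule. Hence the terminal nodes of a tree can be labeled so that it solves Some Rules if and only if all consistent sets $K(\xi)$ are unsafe. Repeated queries can be removed from a tree, so the recursion for $g$ computes the minimum depth.

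If $g(\emptyset)>p$, always answer with a value that maximizes $g$. Each query then decreases $g$ by at most one, so the first $p$ queries leave the position safe. Conversely, following a strategy with the stated property in a tree of depth at most $p$ gives a path with safe $K(\xi)$. ∎

Put $s=n(S)-h_{SR}(S)$. By Lemma 1, there is a strategy under which every play that leaves more than $s$ attributes unqueried is safe. We call such a strategy *optimal*.

The next lemma is the step of the general upper bound that exploits completeness.

**Lemma 2.** *Let $S$ be complete, with $d(S)\le d$, and let $s=n(S)-h_{SR}(S)$. Suppose that a play against an optimal strategy produces a position $\alpha$ and leaves a set $J$ of more than $s$ attributes unqueried. Choose any values $b(a)\in V_S(a)$ for $a\in J$. Then there are a safe position $\beta\supseteq\alpha$ and a set $U\subseteq J\setminus A(\beta)$ such that*
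$$|U|\ge\frac{|J|-s}{d^2}$$
*and $\beta\cup\{u=b(u)\}$ is unsafe for every $u\in U$.*

*Proof.* We continue the play from $\gamma_0=\alpha$. Suppose that $\gamma_{i-1}$ is safe. Extend it to an input by giving each unqueried attribute $a$ the value $b(a)$. Some rule $r_i$ is realizable for this input. The set $Q_i=A(r_i)\setminus A(\gamma_{i-1})$ is nonempty, because $\gamma_{i-1}$ is safe. Query all attributes of $Q_i$, and call the resulting position $\gamma_i$.

Let $\gamma_p$ be the first unsafe position obtained. It leaves at most $s$ attributes unqueried, so $pd\ge|J|-s$.

The rule $r_i$ has no attribute in $Q_j$ for $j>i$. It has attributes in at most $d-1$ of the sets $Q_j$ with $j<i$. Construct $I\subseteq\{1,\dots,p\}$ by repeatedly selecting the largest remaining index $i$ and discarding all $j<i$ with $Q_j\cap A(r_i)\ne\emptyset$. Then $p\in I$, $|I|\ge p/d$, and
$$Q_j\cap A(r_i)=\emptyset\quad\text{for distinct } i,j\in I.$$

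Put $Q=\bigcup_{i\in I}Q_i$. Let $\beta_0$ be obtained from $\gamma_p$ by removing the equations for the attributes of $Q$. Since $p\in I$, we have $\alpha\subseteq\beta_0\subseteq\gamma_{p-1}$, so $\beta_0$ is safe. Moreover,
$$K(r_i)\subseteq\beta_0\cup\{a=b(a):a\in Q_i\}\quad\text{for } i\in I.\tag{1}$$

Add equations $a=b(a)$, $a\in Q$, to $\beta_0$ one at a time, as long as some equation can be added without making the position unsafe. Let $\beta$ be the result, and put $U=Q\setminus A(\beta)$. By maximality, $\beta\cup\{u=b(u)\}$ is unsafe for all $u\in U$. By (1), the set $U$ meets each of the disjoint sets $Q_i$, $i\in I$. Thus $|U|\ge p/d\ge(|J|-s)/d^2$. ∎

For words $x,y\in\{0,1\}^L$, let $\Delta(x,y)$ be the first coordinate in which they differ, and put $\Delta(x,x)=L+1$. Let $x\in X\subseteq\{0,1\}^L$. A coordinate $t\le L$ is *forced for $x$ in $X$* if there is no $y\in X$ with $\Delta(x,y)=t$. The following counting fact is standard; it underlies the coding lemma of Paturi, Pudlák and Zane [10].

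**Lemma 3.** *At most $2^{L-f}$ words of a set $X\subseteq\{0,1\}^L$ have $f$ or more forced coordinates in $X$.*

*Proof.* We may assume that $X\ne\emptyset$. Generate a word of $X$ from left to right. At each step, choose uniformly among the bits that keep the current word a prefix of a word of $X$. A word with at least $f$ forced coordinates is generated with probability at least $2^{f-L}$. ∎

The last lemma of this section is used for the lower bounds.

**Lemma 4.** *Let $T$ be a rooted tree in which every inner node has at least two children. Put $\rho\ge1$ objects on each leaf, and let $P$ be the total number of objects. Give each inner node with $j$ children the capacity $\rho(j-1)$. Then the total capacity is $P-\rho$.*

*Suppose that at most $P-\rho$ distinct objects arrive in any order, and that each is placed in the lowest inner node above its leaf that is not yet full. Then every arriving object is placed.*

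*Proof.* The sum of $j-1$ over the inner nodes is one less than the number of leaves. This gives the total capacity.

Extend the arrival order to all $P$ objects. Say that an object belonging to the subtree of a node $v$ *passes* $v$ if it is not placed in this subtree. We claim that exactly the last $\rho$ objects of the subtree pass $v$.

This is clear for a leaf. Let $v$ have $j$ children. By induction, the objects that reach $v$ are the last $\rho$ objects from each of the $j$ subtrees of its children. They include the last $\rho$ objects of the whole subtree of $v$. The first $\rho(j-1)$ of them fill $v$, and the last $\rho$ pass it. This proves the claim. Applying it to the root proves the lemma. ∎

## 4 Upper Bounds

### 4.1 Rules of Arbitrary Length

The proof compares many plays against one optimal strategy. Each attribute receives a random binary address, which determines when it is queried in each play. An attribute has at most $k$ values, so it often receives the same answer. By Lemma 2, many attributes have this frequent answer excluded by a rule. These two facts together allow us to compress the addresses, which is impossible.

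**Lemma 5.** *Let $d,k\ge2$, $\ell=\lceil7\log_2(dk)\rceil$, and $L=dk\ell$. Let $S$ be a complete system with $d(S)\le d$, $k(S)\le k$, and $n=n(S)\ge2^{2L+3}$. Then*
$$h_{SR}(S)\le n-\frac{n}{2^{L+1}}.$$

*Proof.* Put $s=n-h_{SR}(S)$ and $\mu=n/2^L$. Assume, for a contradiction, that $s<\mu/2$. Fix an optimal strategy.

For a map $\pi:A(S)\to\{0,1\}^L$ and a word $w\in\{0,1\}^L$, put $J_w=\pi^{-1}(w)$. Call $\pi$ *balanced* if $|J_w|\ge\mu/2$ for all $w$. For a uniformly random map, $|J_w|$ has mean $\mu$ and variance at most $\mu$. By Chebyshev's inequality, the map is not balanced with probability at most $2^L\cdot4/\mu\le1/2$. So there are at least $2^{Ln}/2$ balanced maps. We will show that there are at most $2^{Ln}/4$.

*Step 1: the plays.* Fix a balanced map $\pi$. For each word $w$, consider a play with $L$ rounds. In round $t$, we query all attributes $a$ with $\Delta(\pi(a),w)=t$, in increasing order of their indices. Let $\alpha_w$ be the resulting position. The set of unqueried attributes is $J_w$, and $|J_w|>s$.

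The first $t$ rounds depend only on the first $t$ bits of $w$. If $\Delta(\pi(a),w)=t\le L$, these bits are determined by $\pi(a)$ and $t$. Hence there is a value $c_t(a)$ such that
$$(a=c_t(a))\in\alpha_w\quad\text{whenever }\Delta(\pi(a),w)=t\le L.\tag{2}$$
Let $b(a)$ be a most frequent value among $c_1(a),\dots,c_L(a)$. It occurs at least $L/k=d\ell$ times.

*Step 2: the selected attributes.* Apply Lemma 2 to each $\alpha_w$, with the values $b(a)$. We obtain safe positions $\beta_w\supseteq\alpha_w$ and sets $U_w\subseteq J_w$. Their union $U=\bigcup_wU_w$ satisfies
$$|U|\ge\frac{n-2^Ls}{d^2}>\frac{n}{2d^2}.$$
For each $u\in U$, choose a rule $r_u$ with
$$K(r_u)\subseteq\beta_{\pi(u)}\cup\{u=b(u)\}.$$
This rule contains the attribute $u$, since $\beta_{\pi(u)}$ is safe.

Draw an arc from each $u\in U$ to every other attribute of $r_u$ that lies in $U$. All outdegrees are at most $d-1$, so every nonempty induced subgraph has a node of total degree at most $2d-2$. Greedy selection gives an independent set of size at least $|U|/(2d-1)$. In particular, there is an independent set $U'\subseteq U$ with exactly
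$$m=\left\lceil\frac{n}{4d^3}\right\rceil$$
elements. For $u\in U'$, the only attribute of $r_u$ in $U'$ is $u$.

*Step 3: the record.* Let $Z$ consist of the following triples, for all $u\in U'$:

- the triple $(u,b(u),0)$;
- the triple $(z,\delta,\Delta(\pi(z),\pi(u)))$ for each equation $z=\delta$ in $K(r_u)$ with $z\ne u$.

We call $Z$ the *record* of $\pi$. It has at most $dm$ elements, drawn from a fixed set of at most $nk(L+2)$ triples. Since $dm\le nk(L+2)$, the number of possible records is at most
$$\left(\frac{e\,nk(L+2)}{dm}\right)^{dm}\le\bigl(4ed^2k(L+2)\bigr)^{dm}.\tag{3}$$

For a word $w$, put
$$Z(w)=\{z=\delta:\ (z,\delta,t)\in Z,\ t\ge1,\ \Delta(\pi(z),w)=t\}.$$
We claim that
$$Z(w)\subseteq\beta_w\quad\text{for every } w.\tag{4}$$
Indeed, let the triple $(z,\delta,t)$, $t\ge1$, come from the rule $r_u$, and let $\Delta(\pi(z),w)=t$. We know that $(z=\delta)\in\beta_{\pi(u)}$. If $t=L+1$, then $w=\pi(z)=\pi(u)$, and there is nothing more to prove. If $t\le L$, then (2) for the word $\pi(u)$ gives $\delta=c_t(z)$. Now (2) for the word $w$ gives $(z=\delta)\in\alpha_w\subseteq\beta_w$.

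*Step 4: the forced coordinates.* For $u\in U'$, put
$$X_u=\{w\in\{0,1\}^L:\ K(r)\subseteq Z(w)\cup\{u=b(u)\}\text{ for some } r\in S\}.$$
The rule $r_u$ shows that $\pi(u)\in X_u$.

Let $t$ be such that $c_t(u)=b(u)$, and let $\Delta(\pi(u),w)=t$. By (2) and (4), the set $Z(w)\cup\{u=b(u)\}$ is contained in the safe position $\beta_w$. So $w\notin X_u$, and the coordinate $t$ is forced for $\pi(u)$ in $X_u$. Thus $\pi(u)$ has at least $d\ell$ forced coordinates in $X_u$.

*Step 5: counting.* The record determines $U'$ and the values $b(u)$ for $u\in U'$. Every attribute in a triple with $t\ge1$ lies outside $U'$. Hence the record and the restriction of $\pi$ to $A(S)\setminus U'$ determine all the sets $X_u$, $u\in U'$. Once these data are fixed, Lemma 3 leaves at most $2^{L-d\ell}$ possibilities for each word $\pi(u)$, $u\in U'$. By (3), the number of balanced maps is at most
$$\bigl(4ed^2k(L+2)\bigr)^{dm}\cdot2^{L(n-m)}\cdot2^{(L-d\ell)m}
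=2^{Ln}\left(\frac{4ed^2k(L+2)}{2^\ell}\right)^{dm}.\tag{5}$$

Put $x=dk\ge4$. We have $4e<11$, $d^2k\le x^2/2$, and $L+2\le\frac{12}{11}x\ell$. Also, $12\ell\le12(7\log_2x+1)\le x^4$. Therefore
$$4ed^2k(L+2)\le6x^3\ell\le x^7/2\le2^{\ell-1}.$$
Since $dm\ge2$, the quantity (5) is at most $2^{Ln}/4$. This is the required contradiction. ∎

### 4.2 Rules of Length at Most Two

For these rules, a direct weight argument gives a better bound. For a position $\alpha$, an attribute $a\notin A(\alpha)$, and a set $J\subseteq A(S)\setminus A(\alpha)$, put
$$F_\alpha(a)=\{\delta\in V_S(a):\alpha\cup\{a=\delta\}\text{ is safe}\},\qquad W(\alpha,J)=\sum_{a\in J}2^{-|F_\alpha(a)|}.$$
Note that $W(\alpha,J)\le|J|$.

**Lemma 6.** *Let $S$ be complete, with $d(S)\le2$. Let $\alpha$ be a position and $J\subseteq A(S)\setminus A(\alpha)$. If every extension of $\alpha$ to the attributes $A(\alpha)\cup J$ is unsafe, then*
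$$g(\alpha)\le|J|+1-W(\alpha,J).$$

*Proof.* We use induction on $|J|$. If $\alpha$ is unsafe, then $g(\alpha)=0$ and the inequality holds. This covers the case $J=\emptyset$.

Let $\alpha$ be safe. Choose $a\in J$ with the largest $|F_\alpha(a)|$, and put $J'=J\setminus\{a\}$. Write $\alpha_\delta=\alpha\cup\{a=\delta\}$. For all $a'\in J'$ and all $\delta$, we have $F_{\alpha_\delta}(a')\subseteq F_\alpha(a')$.

Suppose first that, for some $\delta\in F_\alpha(a)$, all these inclusions are equalities. We show that the attribute $a$ can be skipped. Assume that $\alpha$ has a safe extension $\gamma$ to $A(\alpha)\cup J'$. The position $\gamma\cup\{a=\delta\}$ contains $K(r)$ for some rule $r$. Since both $\gamma$ and $\alpha_\delta$ are safe, $K(r)=\{a=\delta,\ a'=\delta'\}$ with $a'\in J'$ and $(a'=\delta')\in\gamma$. Then $\delta'\in F_\alpha(a')\setminus F_{\alpha_\delta}(a')$, a contradiction. So the inductive hypothesis applies to $\alpha$ and $J'$, and
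$$g(\alpha)\le|J|-W(\alpha,J')\le|J|+1-W(\alpha,J).$$

Otherwise, query $a$, and let $\delta$ be the answer. If $\delta\notin F_\alpha(a)$, then $g(\alpha_\delta)=0\le|J|-W(\alpha,J)$. If $\delta\in F_\alpha(a)$, then some $a'\in J'$ loses a value. Its term in the sum $W$ grows by at least $2^{-|F_\alpha(a')|}\ge2^{-|F_\alpha(a)|}$. Hence $W(\alpha_\delta,J')\ge W(\alpha,J)$, and the inductive hypothesis gives $g(\alpha_\delta)\le|J|-W(\alpha,J)$. Adding one for the query finishes the proof. ∎

### 4.3 Theorem on Upper Bounds

**Theorem 1.**

*(a) Let $d,k\ge2$ and $M=(dk)^{16dk}$. If $n\ge M$, then*
$$H^c(n,d,k)\le\left(1-\frac1M\right)n.$$

*(b) If $S$ is complete and $d(S)\le2$, then*
$$h_{SR}(S)\le n(S)+1-\sum_{a\in A(S)}2^{-|V_S(a)|}.$$
*In particular, $H^c(n,2,k)\le(1-2^{-k})n+1$ for all $n$ and $k$.*

*Proof.* (a) With $x=dk$ and $L$ as in Lemma 5, we have
$$2^{2L+3}\le8(2x^7)^{2x}\le8x^{15x}\le M.$$
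So Lemma 5 applies, and $2^{L+1}\le M$.

(b) Apply Lemma 6 with $\alpha=\emptyset$ and $J=A(S)$, and use Lemma 1 and the inclusion $F_\emptyset(a)\subseteq V_S(a)$. ∎

**Corollary 1.** *Let $d\ge2$. Every unsatisfiable CNF formula with $n$ variables and clauses of at most $d$ literals has a tree-like resolution refutation whose depth and width are at most*
$$n+1-\frac{n}{(2d)^{32d}}.$$

*Proof.* We may assume that there is no empty clause. Repeatedly delete all clauses containing a variable that occurs with only one sign. The formula remains unsatisfiable. The negations of the remaining clauses form a complete system with $n'\le n$ attributes, each taking both values $0$ and $1$.

Put $M=(2d)^{32d}$. The minimum depth $h$ for this system is at most $n'+1-n'/M$. This follows from Theorem 1(a) if $n'\ge M$, and from $h\le n'$ otherwise. The bound increases with $n'$.

By the standard correspondence [9, 13], a decision tree of depth $h$ that finds a falsified clause gives a tree-like resolution refutation of depth at most $h$. Each clause of this refutation is falsified by the answers on a path of the tree, so it has at most $h$ literals. ∎

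**Remark 2.** Compressing an object by recovering part of it from a short constraint is a familiar method. It appears in the coding lemma [10] and in Razborov's proof of the switching lemma [12]. In Lemma 5, the answers are chosen adaptively by an adversary, so we compress the schedule of queries. The proof shows that a shallow tree exists, but it does not give an efficient algorithm for choosing the queries.

## 5 Lower Bounds

### 5.1 Evasive Complete Systems

**Lemma 7.** *Let $T$ be a rooted tree with $n\ge2$ leaves in which every inner node has between $2$ and $d$ children. There is an evasive complete system $S$ with $d(S)\le d$ and one attribute for each leaf, such that the number of values of each attribute equals the depth of its leaf.*

*Proof.* The value $i\ge1$ of an attribute means that it *points to* the $i$th ancestor of its leaf. For each inner node $v$ with $j$ children, and each set of $j$ leaves below $v$, include a rule stating that all $j$ corresponding attributes point to $v$. There are at least $j$ leaves below $v$, so every intended value occurs in a rule.

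A position is safe exactly when it respects the capacities of Lemma 4 with $\rho=1$. The total capacity is $n-1$, so the system is complete. The placement procedure of Lemma 4 is a strategy under which all plays with at most $n-1$ queries are safe. By Lemma 1, the system is evasive. ∎

### 5.2 Systems with Arbitrarily Many Attributes

We will divide the attributes into blocks and let each block act as one pigeon in a pigeonhole principle. This requires a graph in which almost all pigeons can be matched online. The argument with tight sets in the next lemma follows Feldman, Friedman and Pippenger [6] and Haxell [7].

**Lemma 8.** *Let $t\ge4$ be an integer and $c=\lfloor2t\ln(et)\rfloor+3$. Let $N$ be sufficiently large and $m=\lceil N/t\rceil$. There is a bipartite graph with $N$ left nodes and $N-1$ right nodes that has the following properties.*

*(a) Every left node has between $1$ and $c$ neighbors, and every right node has at least two.*

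*(b) If at most $N-3m$ distinct left nodes are requested one at a time, they can be matched to distinct neighbors, each before the next request is known.*

*Proof.* For $1\le i\le N-1$, join the right node $i$ to the left nodes $i$ and $i+1$. These edges form a path, so every proper subset $Q$ of the left nodes has at least $|Q|$ neighbors. In addition, join each left node to $c-2$ independently and uniformly chosen right nodes. Property (a) holds.

The probability that some $m$ left nodes and some $m$ right nodes have no edge between them is at most
$$\binom Nm^2e^{-(c-2)m/t}\le\left((et)^2e^{-(c-2)/t}\right)^m<1.$$
Fix a graph in which this does not happen.

Call a right node *free* if it has not been matched. For a set $Q$ of left nodes that have not been served, let $f(Q)$ be the number of its free neighbors minus $|Q|$. We maintain the condition
$$f(Q)\ge0\quad\text{whenever }|Q|\le2m.\tag{6}$$
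It holds initially, since $2m<N$.

Suppose that fewer than $N-3m$ requests have been served and that $x$ is requested next. At least $3m$ right nodes are free. Every set of at least $m$ left nodes is adjacent to all but at most $m-1$ right nodes, so it has more than $2m$ free neighbors.

Call $Q$ *tight* if $|Q|\le2m$ and $f(Q)=0$. By the preceding paragraph, tight sets have fewer than $m$ elements. The function $f$ is submodular, so (6) implies that the union of two tight sets is tight. Hence the union $Q^*$ of all tight sets not containing $x$ is tight.

By (6) for $Q^*\cup\{x\}$, the node $x$ has a free neighbor that is not adjacent to $Q^*$. Match $x$ to this neighbor. Among the sets not containing $x$, the tight ones lose no free neighbor, and the others lose at most one. So (6) is preserved. ∎

**Lemma 9.** *Let $d\ge4$, $k\ge2$, $q=\lceil d/2\rceil$, and $B=2q^{k-1}$. For all sufficiently large $n$,*
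$$H^c(n,d,k)\ge\left(1-\frac{10\ln B}{\sqrt B}\right)n.$$

*Proof.* We may assume that $\sqrt B>10\ln B$. Since $B\ge4$, this implies $\ln B>5$ and $\sqrt B>50$. Put
$$t=\left\lfloor\frac{\sqrt B}{\ln B}\right\rfloor,\qquad c=\lfloor2t\ln(et)\rfloor+3,\qquad R=\lceil5c\ln B\rceil.$$
Then $t\ge10$ and $et\le\sqrt B$, so $c\le\sqrt B+3$. It follows that
$$R\le6\sqrt B\ln B<B,\qquad\frac3t+\frac RB<\frac{10\ln B}{\sqrt B}.\tag{7}$$

*A coloring.* The pairs of elements of a $B$-element set can be colored with $c$ colors so that every $R$-element subset contains a pair of each color. Indeed, a random coloring fails with probability at most
$$cB^R\left(1-\frac1c\right)^{R(R-1)/2}\le B^{2R}e^{-R(R-1)/(2c)}<1,$$
since $c\le B$ and $R-1>4c\ln B$.

*The system.* Put $N=\lfloor n/B\rfloor$ and $m=\lceil N/t\rceil$, and take the graph from Lemma 8. To each left node $i$, assign a block of $B$ attributes with values $0,\dots,k-1$. Color the pairs in the block as above, and map the $c$ colors onto the neighbors of $i$. In this way, every pair of attributes in the block *names* a neighbor of $i$, and every $R$ attributes of the block contain a pair naming any prescribed neighbor.

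For each block, take a full $q$-ary tree with all leaves at depth $k-1$, and put two attributes on each leaf. A value $j\ge1$ means that the attribute points to the $j$th ancestor of its leaf. An attribute with value $0$ points to no node. We include two kinds of rules.

- *Capacity rules.* For each inner node of each tree and any $2q-1$ attributes below it, a rule states that all these attributes point to this node.
- *Collision rules.* For any two pairs from different blocks that name the same right node, a rule states that all four attributes are equal to $0$.

The lengths of these rules are $2q-1\le d$ and $4\le d$. Every nonzero value of a block attribute occurs in a capacity rule. If a pair names a right node, then, by Lemma 8(a), some pair in another block names the same node. So the value $0$ of every block attribute occurs in a collision rule.

Some rule $r$ has length less than $d$: a capacity rule if $d=4$, and a collision rule if $d\ge5$. For each of the remaining $n-NB$ attributes $a$, add the rule with left-hand side $K(r)\cup\{a=0\}$. These rules do not affect which positions are safe. Let $S$ be the resulting system. It satisfies $n(S)=n$, $d(S)\le d$, and $k(S)\le k$.

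*Completeness.* Consider an input for which no capacity rule is realizable. By Lemma 4 with $\rho=2$, at most $B-2$ attributes of each block are nonzero. So every block contains a pair of zeros. There are $N$ blocks and $N-1$ right nodes, hence two of these pairs name the same right node. A collision rule is therefore realizable.

*The strategy.* Queries to attributes outside the blocks are answered with $0$. A block is *opened* when it receives a query while exactly $R$ of its attributes, including the one now being queried, are still unanswered. At that moment, we request the corresponding left node in Lemma 8(b) and obtain a right node. Among the $R$ unanswered attributes, we *mark* a pair that names this right node.

Marked attributes are answered with $0$. All other block attributes are answered by the placement procedure of Lemma 4. At most $B-2$ attributes of a block are ever submitted to this procedure, so it always succeeds.

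As long as at most $N-3m$ blocks have been opened, the strategy is well defined and the position is safe. Indeed, all capacities are respected, the zeros of a block lie in its marked pair, and different marked pairs name different right nodes.

Opening a block takes more than $B-R$ queries to it. By Lemma 1,
$$h_{SR}(S)>(N-3m)(B-R).$$
As $n\to\infty$, the right-hand side divided by $n$ tends to $(1-3/t)(1-R/B)$. The lemma now follows from (7). ∎

### 5.3 Theorem on Lower Bounds

**Theorem 2.** *Let $d,k\ge2$.*

*(a) If $n\le d^k$, then $H^c(n,d,k)=n$.*

*(b) If $d\ge4$ and $B=2\lceil d/2\rceil^{k-1}$, then, for all sufficiently large $n$,*
$$H^c(n,d,k)\ge\left(1-\frac{10\ln B}{\sqrt B}\right)n.$$

*Proof.* (a) For $n=1$, take the system with the single rule $(a_1=0)\to0$. For $2\le n\le d^k$, there is a tree with $n$ leaves and height at most $k$ in which every inner node has between $2$ and $d$ children. To construct it, split the leaves into $\min(d,n)$ nonempty groups of size at most $d^{k-1}$ and continue recursively. Now apply Lemma 7.

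(b) This is Lemma 9. ∎

Combining the upper and lower bounds, we obtain the following description of evasive complete systems.

**Theorem 3.**

*(a) For $d,k\ge2$, we have $d^k\le E(d,k)<(dk)^{16dk}$.*

*(b) Let $n\ge2$, and let $k_1,\dots,k_n$ be positive integers. An evasive complete system with rules of length at most two and attributes $a_1,\dots,a_n$, where $a_i$ has exactly $k_i$ values, exists if and only if*
$$\sum_{i=1}^n2^{-k_i}\le1.$$
*In particular, $E(2,k)=2^k$.*

*Proof.* Part (a) follows from Theorems 1(a) and 2(a). In part (b), the inequality is necessary by Theorem 1(b).

Suppose that the inequality holds. By Kraft's theorem [4, Theorem 5.2.1], there is a binary prefix code with word lengths $k_1,\dots,k_n$. In its code tree, suppress all nodes with one child. In the resulting tree, every inner node has two children, and the $i$th leaf has depth between $1$ and $k_i$. Lemma 7 gives an evasive complete system in which $a_i$ has at most $k_i$ values.

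Add the missing values one at a time. To add a value $\delta$ for $a_i$, copy each rule containing $a_i=1$, and replace this equation by $a_i=\delta$ in the copy. The system remains complete, since the new value behaves like the value $1$. It remains evasive, since positions that were safe are still safe. ∎

**Remark 3.** For $n=2^k$, Theorem 2(a) shows that the bound $H^c(n,2,k)\le(1-2^{-k})n+1$ holds with equality. For $k=2$, Theorem 2(b) gives depth $(1-O(d^{-1/2}\log d))n$. The lower bound $(1-\tilde O(d^{-1/3}))n$ of [2] is numerically smaller, but it also holds for resolution width, about which Theorem 2(b) says nothing.

## 6 Conclusion

For fixed bounds on the rule length and the number of attribute values, completeness changes the worst-case depth of the problem Some Rules. Arbitrary systems can be evasive for every number of attributes. Complete systems can be evasive only for boundedly many attributes, and all sufficiently large complete systems have a decision tree that skips a constant fraction of the attributes on every input.

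For rules of length two, we found the largest evasive complete systems exactly. For fixed $d\ge3$, we determined $\log E(d,k)$ up to a factor $O(\log k)$. The gap in the dependence on $d$ is much larger: for Boolean attributes, our bounds are $d^2$ and $d^{O(d)}$. We do not know whether $E(d,k)=d^k$ for all $d$ and $k$. It also remains open whether a saving like that of Theorem 1(a) can be achieved by a polynomial time algorithm that chooses the queries.

## References

1. Beck, C., Impagliazzo, R.: Strong ETH holds for regular resolution. In: STOC 2013, pp. 487–494 (2013)
2. Bonacina, I., Talebanfard, N.: Improving resolution width lower bounds for $k$-CNFs with applications to the Strong Exponential Time Hypothesis. Inf. Process. Lett. **116**(2), 120–124 (2016)
3. Buhrman, H., de Wolf, R.: Complexity measures and decision tree complexity: a survey. Theor. Comput. Sci. **288**(1), 21–43 (2002)
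4. Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)
5. Durdymyradov, K., Moshkov, M.: Bounds on depth of decision trees derived from decision rule systems. arXiv:2302.07063 (2023)
6. Feldman, P., Friedman, J., Pippenger, N.: Wide-sense nonblocking networks. SIAM J. Discrete Math. **1**(2), 158–173 (1988)
7. Haxell, P.E.: Tree embeddings. J. Graph Theory **36**(3), 121–130 (2001)
8. Koucký, M., Rödl, V., Talebanfard, N.: A separator theorem for hypergraphs and a CSP-SAT algorithm. Log. Methods Comput. Sci. **17**(4) (2021). arXiv:2105.06744
9. Lovász, L., Naor, M., Newman, I., Wigderson, A.: Search problems in the decision tree model. SIAM J. Discrete Math. **8**(1), 119–132 (1995)
10. Paturi, R., Pudlák, P., Zane, F.: Satisfiability coding lemma. Chicago J. Theor. Comput. Sci., Article 11 (1999)
11. Pudlák, P., Impagliazzo, R.: A lower bound for DLL algorithms for $k$-SAT. In: SODA 2000, pp. 128–136 (2000)
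12. Razborov, A.A.: Bounded arithmetic and lower bounds in Boolean complexity. In: Feasible Mathematics II, pp. 344–386. Birkhäuser (1995)
13. Urquhart, A.: The depth of resolution proofs. Studia Logica **99**, 349–364 (2011)
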